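# When Sampling Hurts and When It Helps the (1+1)-EA on the Trap Problem under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms often cope with noisy fitness values by sampling, i.e., by averaging $k$ independent evaluations. Qian et al. (2018a) showed that sampling can bring an exponential speed-up on easy problems, and conjectured that it slows down the (1+1)-EA on the Trap problem under additive Gaussian noise. In this paper, we prove the conjecture, quantify the slow-down, and show how far it extends. We consider the standard (1+1)-EA with reevaluation under i.i.d. additive noise. If the noise has a log-concave density, the expected running time is strictly increasing in $k$, for every problem size $n\ge2$ and every fully deceptive function of unitation. On Trap, we determine the base of the exponential running time up to a constant factor for every noise distribution. For Gaussian noise of fixed variance $\sigma^2$, we obtain the exact base for every fixed $k$, and prove that each additional sample multiplies the running time by $e^{\Omega(n)}$ as long as $k\le(4-\varepsilon)\sigma^2\ln n$. Without log-concavity the conclusion can be reversed: under a fixed two-point noise, two samples are exponentially faster than one. For $2\le k\le e^n$, the largest speed-up that $k$ samples can achieve on Trap, over all additive noise distributions, is $(\Theta(\log k))^n$.

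## 1 Introduction

When an evolutionary algorithm (EA) is applied to a simulation or a physical experiment, the fitness values that it sees are usually noisy. A standard remedy is sampling, which replaces a single evaluation by the mean of $k$ evaluations. Its visible price is a factor of $k$ in the cost of each iteration. But sampling also changes which offspring survive, and the effect on the number of iterations can be much larger than this factor.

Running time analysis under noise began with Droste (2004), and was extended to further problems and noise models by Gießen and Kötzing (2016). Qian et al. (2018a) proved that sampling can reduce the running time of the (1+1)-EA on noisy OneMax and LeadingOnes from exponential to polynomial. Later work treated bit-wise noise (Qian et al., 2019), gave noise models in which every fixed sample size fails (Qian et al., 2021), and replaced the mean by the median (Doerr and Sutton, 2019; Bian et al., 2021). In these results, noise is an obstacle.

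Less is known when noise is helpful. Sudholt (2021) showed that prior noise can help a hill climber on a rugged landscape. On the Trap problem, where the noise-free (1+1)-EA needs $\Theta(n^n)$ time (Droste et al., 2002), Qian et al. (2018b) proved that certain bounded noises do not increase the running time. Qian et al. (2018a, Lemma 7) proved the same for Gaussian noise of variance at most $n^2/(8\log n)$, under mild conditions on the problem parameters. Supported by experiments with $n\le12$, they conjectured that *sampling increases the running time of the (1+1)-EA on Trap under additive Gaussian noise* (their Conjecture 1).

Both results on Trap compare a noisy process with the noise-free one, whereas the conjecture compares two noisy processes. A general theorem of Doerr (2021, Theorem 5) implies an upper bound of $2^{O(n)}$ iterations if a loss of one fitness unit is accepted with constant probability. It does not determine the base, so it cannot order two sample sizes. To our knowledge, the conjecture has remained open.

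In this paper, we first prove the conjecture in a stronger form (i.e., Theorem 1). Every additional sample increases the expected running time, for every $n\ge2$, every additive noise with a log-concave density, and every fully deceptive function of unitation.

We then determine how large the increase is on Trap. For arbitrary additive noise, we obtain the base of the running time up to an absolute constant factor (i.e., Theorem 2). If the noise and $k$ are fixed and a worse offspring can be accepted at all, we obtain the base exactly (i.e., Theorem 3, Corollary 1). For Gaussian noise with fixed $\sigma$, and $k\le(4-\varepsilon)\sigma^2\ln n$, one more sample costs a factor of at least $\exp((1-o(1))n/(16\sigma^2))$. If also $k\to\infty$, this factor is $\exp((1+o(1))n/(4\sigma^2))$ (i.e., Theorem 4).

Finally, we show that the conjecture does not extend to all additive noise. Under a fixed symmetric two-point noise, each of any prescribed number of additional samples can bring an exponential speed-up on Trap (i.e., Theorem 5). For $2\le k\le e^n$, the best possible speed-up from $k$ samples is $(\Theta(\log k))^n$ (i.e., Theorem 6).

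Section 2 gives the definitions and tools. Section 3 proves the conjecture, and Section 4 quantifies the cost of sampling. Section 5 studies noise that is not log-concave, and Section 6 concludes.

## 2 Preliminaries

This section fixes the noise model, the problems and the algorithm, following Qian et al. (2018a), and then collects the tools for the proofs. Throughout, $n\ge2$.

### 2.1 Noise Models

**Definition 1 (Additive Noise).** An evaluation of a solution $x$ returns $f(x)+\delta$. The real random variable $\delta$ is drawn independently in each evaluation, from a distribution that does not depend on $x$.

The distribution may depend on $n$. We call the noise *fixed* if it does not, and *log-concave* if $\delta$ has a log-concave density. Gaussian, uniform, Laplace and exponential noise are all log-concave.

### 2.2 Optimization Problems

Let $|x|_0$ be the number of 0-bits of $x\in\{0,1\}^n$. The fully deceptive functions of unitation are defined as follows.

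**Definition 2 (Deceptive Problem).** A deceptive problem is to maximize $f(x)=g(|x|_0)$, where
$$g(1)<g(2)<\dots<g(n)<g(0).$$

**Definition 3 (Trap).** For $C>n$, Trap is the deceptive problem with $g(0)=C-n$ and $g(i)=i-n$ for $i\ge1$.

All our bounds on Trap are uniform in $C$.

### 2.3 The (1+1)-EA with Sampling

**Algorithm 1.** Choose $x\in\{0,1\}^n$ uniformly at random, and repeat the following steps.

1. Create $x'$ by flipping each bit of $x$ independently with probability $1/n$.
2. Evaluate each of $x$ and $x'$ afresh $k$ times, and compute the means $\hat f(x)$ and $\hat f(x')$.
3. If $\hat f(x')\ge\hat f(x)$, set $x:=x'$.

Let $X_1,X_2,\dots$ be independent copies of $\delta'-\delta$, where $\delta'$ is an independent copy of $\delta$. Define
$$Z_k=\frac{X_1+\dots+X_k}{k},\qquad Q_k(t)=P(Z_k\ge t),\qquad q_k=Q_k(1).$$
An offspring that is worse than its parent by $t$ is accepted with probability $Q_k(t)$. The function $Q_k$ is nonincreasing. Since $Z_k$ is symmetric, for $t>0$ we have
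$$Q_k(t)\le\tfrac12\le Q_k(-t),\qquad 1-Q_k(-t)\le Q_k(t).\tag{1}$$

On a deceptive problem, $|x|_0$ is a Markov chain on $\{0,\dots,n\}$, which we stop at $0$. Let $m(i,j)$ be the probability that mutation turns a solution with $i$ 0-bits into one with $j$ 0-bits; it is zero for $j\notin\{0,\dots,n\}$. For $i\ge1$ and $j\ne i$, the transition probability is
$$p_k(i,j)=m(i,j)\,a_k(i,j),\qquad a_k(i,j)=Q_k(g(i)-g(j)).$$

Let $h_k(i)$ be the expected first hitting time (EFHT) of $0$ from $i$. Since $p_k(i,0)\ge n^{-n}/2$, we have $h_k(i)\le2n^n$. Conditioning on the first step gives
$$\sum_j p_k(i,j)\,(h_k(i)-h_k(j))=1\qquad(i\ge1).\tag{2}$$
The *expected running time*, counted in evaluations, is
$$R(k)=k+2k\bar h_k,\qquad\text{where }\ \bar h_k=2^{-n}\sum_i\binom ni h_k(i).$$
We omit the subscript $k$ when only one sample size is involved.

### 2.4 Analysis Tools

We use additive drift analysis (He and Yao, 2001) in the following form. It is obtained by summing the one-step drifts up to the hitting time.

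**Lemma 1 (Additive Drift).** Let $\{\xi_t\}$ be a finite Markov chain, $S$ a set reachable from every state, $\tau$ the first hitting time of $S$, and $V$ any real function on the states. If $E[V(\xi_t)-V(\xi_{t+1})\mid\xi_t=i]\le c$ for all $i\notin S$, then $E[V(\xi_0)-V(\xi_\tau)]\le c\,E[\tau]$. The same holds with both inequalities reversed.

Convolutions of log-concave densities are log-concave, and so are their tail functions (see Saumard and Wellner, 2014). We also need the following classical result.

**Lemma 2 (Proschan, 1965).** If $X_1,X_2,\dots$ are i.i.d. with an even log-concave density, then for every $t>0$, $P(|X_1+\dots+X_k|\le kt)$ is nondecreasing in $k$.

For $d\ge1$, we will often use the standard bounds
$$\frac1e\binom id n^{-d}\le m(i,i-d)\le\binom id n^{-d}\le\frac1{d!},$$
and their counterparts for $m(i,i+d)=m(n-i,n-i-d)$. The next lemma compares neighboring states. Its proof splits off one bit, as in (Qian et al., 2012).

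**Lemma 3.** For $1\le i<n$, the following hold.

(a) $m(i,j)\ge m(i+1,j)$ for $j<i$.

(b) $m(i+1,j)\ge2m(i,j)$ for $j\ge i+2$.

(c) $m(i+1,i+1-d)\ge m(i,i-d)$ and $m(i+1,i+1+d)\le m(i,i+d)$ for $d\ge1$.

(d) $m(i,i+d)\le m(i,i+1)/d!$ for $d\ge1$.

*Proof.* Mutate a string with $u$ 1-bits and $v$ 0-bits at rate $1/n$. The probability of a net gain of $d\ge0$ 0-bits is
$$\pi_d=\sum_s\binom vs\binom u{s+d}n^{-2s-d}(1-1/n)^{u+v-2s-d}.$$
Comparing term by term gives
$$\pi_{d+1}\le\frac{\max\{u-d,0\}}{(d+1)(n-1)}\,\pi_d.\tag{3}$$
The same holds for net losses, with $v$ in place of $u$. Eq. (3) implies (d).

Let $w(j)$ be the probability that a string of length $n-1$ with $i$ 0-bits has $j$ 0-bits after mutation at rate $1/n$. By Eq. (3), $w$ is nondecreasing up to $i$ and nonincreasing from $i$ on. Moreover,
$$n\,m(i,j)=(n-1)w(j)+w(j-1),\qquad n\,m(i+1,j)=w(j)+(n-1)w(j-1).$$
Thus $n(m(i,j)-m(i+1,j))=(n-2)(w(j)-w(j-1))$, which gives (a). Also $n(m(i+1,j+1)-m(i,j))=w(j+1)-w(j-1)$, which gives (c). For $i+2\le j\le n$, Eq. (3) yields $2(n-1)w(j)\le(n-3)w(j-1)$. Hence $2n\,m(i,j)\le(n-1)w(j-1)\le n\,m(i+1,j)$, which is (b). ∎

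## 3 The Ineffectiveness of Sampling under Log-concave Noise

In this section, we prove the conjecture. Under log-concave noise, one more sample has two opposite effects. The algorithm follows the deceptive slope more faithfully, but it also becomes more likely to accept the optimum once this is generated. We show that the first effect never helps, and that the second cannot pay for the extra evaluations.

The first two lemmas hold for every additive noise. The noise-free version of Lemma 4 for Trap is due to Qian et al. (2012).

**Lemma 4.** On every deceptive problem, $0=h(0)\le h(1)\le\dots\le h(n)$.

*Proof.* Let $1\le i<n$. For $j<i$ we have $a(i,j)\ge a(i+1,j)$, so Lemma 3(a) gives $p(i,j)\ge p(i+1,j)$. For $j\ge i+2$, Eq. (1) and Lemma 3(b) give
$$p(i+1,j)\ge m(i+1,j)/2\ge m(i,j)\ge p(i,j).$$

Consider the lazy chain $\{\xi_t\}$, which stays put with probability $1/2$ and otherwise makes a step of the original chain. We claim that for all $s$,
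$$P(\xi_1\ge s\mid\xi_0=i)\le P(\xi_1\ge s\mid\xi_0=i+1).$$
The two comparisons above prove this for $s\le i$ and for $s\ge i+2$. For $s=i+1$, the left side is at most $1/2$ and the right side is at least $1/2$. The claim also holds for the absorbing state $i=0$.

The lazy transition operator therefore preserves nondecreasing functions. Hence $P(\xi_t\ge1\mid\xi_0=i)$ is nondecreasing in $i$ for every $t$. Its sum over $t\ge0$ is $2h(i)$. ∎

Next we show that a uniform initial solution saves at most a factor of two over the worst one.

**Lemma 5.** On every deceptive problem, $h(n)\le2\bar h$.

*Proof.* We apply Lemma 1 with $V=h$ to an auxiliary chain. It uses the same mutation and initial distribution, but stops at both $0$ and $n$. It always accepts an offspring in one of these two states, and accepts any other offspring with probability $1/2$. By the symmetry between 0-bits and 1-bits, it stops at $n$ with probability $1/2$.

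Fix $0<i<n$, and compare its drift with the sum in Eq. (2). Moves to $j<i$ are at least as likely as in the original chain, and moves to $i<j<n$ are at most as likely. By Lemma 4, these changes cannot reduce the drift. Accounting for the move to $n$, the drift is at least
$$1-m(i,n)\,(1-a(i,n))\,(h(n)-h(i)).$$
We have $m(n,i)=\binom ni m(i,n)\ge m(i,n)$, and $1-a(i,n)\le a(n,i)$ by Eq. (1). The drift is thus at least $1-p(n,i)(h(n)-h(i))$. This is nonnegative, because all terms of Eq. (2) at state $n$ are nonnegative. Lemma 1 with $c=0$ gives $\bar h\ge h(n)/2$. ∎

Since $h_k(n)\ge1$, Lemmas 4 and 5 imply
$$k\,h_k(n)\le R(k)\le3k\,h_k(n).\tag{4}$$

Log-concavity enters only through the following lemma.

**Lemma 6.** Let the noise be log-concave, $t>0$ and $\eta=1/(2k+2)$. Then
$$Q_{k+1}(t)\le Q_k(t),\qquad(1-\eta)\,Q_{k+1}(-t)\le Q_k(-t)\le Q_{k+1}(-t).$$

*Proof.* Let $F_k=P(|Z_k|\le t)$, so that $Q_k(\pm t)=(1\mp F_k)/2$. Lemma 2 gives $F_k\le F_{k+1}$, which proves the first and the last inequality.

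The sum $S_k=kZ_k$ has an even density that is nonincreasing on $[0,\infty)$. Among intervals of a given length, the centered one therefore has the largest probability. Also, $s\mapsto P(|S_k|\le s)$ is concave and vanishes at $0$. Conditioning on $X_{k+1}$, we get
$$F_{k+1}\le P(|S_k|\le(k+1)t)\le\frac{k+1}{k}F_k.$$
Thus $F_{k+1}-F_k\le F_{k+1}/(k+1)\le\eta(1+F_{k+1})$, which is the remaining inequality. ∎

**Theorem 1.** For the (1+1)-EA solving any deceptive problem of size $n\ge2$ under any log-concave additive noise, $R(k+1)>R(k)$ for all $k\ge1$. In particular, Conjecture 1 of Qian et al. (2018a) holds for every $n\ge2$, every $C>n$ and every Gaussian noise of positive variance.

*Proof.* Qian et al. (2018a,b) use the EFHT of one chain as the distance function for another. We add a shift that absorbs the change in the probability of accepting the optimum. With $\eta=1/(2k+2)$, let
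$$V(0)=0,\qquad V(i)=h_k(i)-\eta\,h_k(n)\quad(i\ge1).$$
We bound the drift of $V$ at $i\ge1$ in the chain with $k+1$ samples. For $j\ge1$, Lemmas 4 and 6 give
$$p_{k+1}(i,j)\,(V(i)-V(j))\le p_k(i,j)\,(h_k(i)-h_k(j)).$$
For $j=0$, they give
$$p_{k+1}(i,0)\,V(i)\le(1-\eta)\,p_{k+1}(i,0)\,h_k(i)\le p_k(i,0)\,h_k(i).$$
By Eq. (2), the drift is at most $1$. Lemma 1 yields $h_{k+1}(i)\ge V(i)$. Averaging over the initial state and using Lemma 5, we obtain
$$\bar h_{k+1}\ge\bar h_k-(1-2^{-n})\,\eta\,h_k(n)>(1-2\eta)\,\bar h_k=\frac k{k+1}\bar h_k.$$
Hence $R(k+1)>R(k)$. ∎

## 4 The Cost of Sampling on the Trap Problem

Theorem 1 does not say how much is lost by sampling. In this section, we derive matching upper and lower bounds on Trap, first for arbitrary noise and then for Gaussian noise. On Trap, $p(i,i-d)=m(i,i-d)Q(d)$ for every nonzero integer $d<i$, while $m(i,0)/2\le p(i,0)\le m(i,0)$.

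### 4.1 Arbitrary Additive Noise

The algorithm can approach the optimum by losing $d$ fitness units at a time, or it can jump there directly. The cheapest cost per bit among these options is measured by
$$\rho_k=\min\Big\{n,\ \inf_{d\in\{1,2,\dots\}}d\,Q_k(d)^{-1/d}\Big\},$$
where a term with $Q_k(d)=0$ is infinite. Note that $1\le\rho\le1/q$, and that $Q(d)\le(d/\rho)^d$ for all integers $d\ge1$. If $\rho<n$, equality holds in the latter bound for some $d^*\le\rho$.

**Theorem 2.** For the (1+1)-EA solving Trap under any additive noise, and for any $k\ge1$,
$$k\,(\rho_k/600)^n\le R(k)\le6kn\,(e^2\rho_k)^n.$$

*Proof.* By Eq. (4), it suffices to show $(\rho/600)^n\le h(n)\le2n(e^2\rho)^n$.

*Upper bound.* We extend the lucky-path argument of Droste et al. (1998) and Doerr (2021) to steps of size $d=d^*$. The case $\rho=n$ follows from $h(n)\le2n^n$, so let $\rho<n$. Write the current state as $i=sd+r$ with $1\le r\le d$. The probability of making $s$ consecutive steps of size $d$ towards $0$, and then moving to $0$, is at least
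$$\frac{i!}{(d!)^s\,r!}\cdot\frac{Q(d)^s}{2\,n^i\,e^{s+1}}\ge\frac12(e^2\rho)^{-n}.$$
Here we used $Q(d)/d!\ge\rho^{-d}$, $r!\le\rho^r$, $i!/n^i\ge n!/n^n\ge e^{-n}$ and $s+1\le n$. Every phase of $n$ iterations succeeds with at least this probability, which proves the bound.

*Lower bound.* We may assume $\rho\ge600$. Let $y=n-i<n$ be the current number of 1-bits, and define
$$\beta_l=\max\Big\{1,\frac{\rho\,l}{100\,n}\Big\},\qquad U(y)=\prod_{l=1}^y\beta_l.$$
The probability that $y$ increases by $d$ is at most $Q(d)/d!$ if $d<i$, and at most $n^{-d}$ if $d=i$. Both are at most $(e/\rho)^d$. Since $\beta_l\le\rho/100$ for $l\le n$, these moves contribute at most
$$U(y)\sum_{d\ge1}(e/\rho)^d\,\beta_{y+1}\,(\rho/100)^{d-1}\le\frac{3\,U(y)\,\beta_{y+1}}{\rho}\tag{5}$$
to the expected increase of $U$.

If $\beta_y\ge2$, then $\beta_{y+1}\le2\beta_y=\rho y/(50n)$, so Eq. (5) is at most $0.06\,U(y)y/n$. With probability at least $y/(2en)$, $y$ decreases by one and $U$ drops by at least $U(y)/2$. As $1/(4e)>0.06$, the expected increase is negative.

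If $\beta_y<2$, then $U(y)\le2^{n-1}$, and Eq. (5) is at most $2^{n-1}$.

Finally, $U(n)\ge(\rho/100)^n\,n!/n^n\ge(\rho/(100e))^n\ge2$. Lemma 1 with $V=-U$ gives
$$h(n)\ge\frac{U(n)-1}{2^{n-1}}\ge\frac{U(n)}{2^n}\ge(\rho/600)^n.\qquad∎$$

To compare consecutive sample sizes, we must remove the constant factor in the base. Assume $q>0$. For $1\le i\le n$ and $z>0$, let
$$A_i(z)=\sum_{d\ge1}m(i,i-d)\,Q(d)\,(z+z^2+\dots+z^d),$$
$$B_i(z)=\sum_{d\ge1}m(i,i+d)\,Q(-d)\,(1+z^{-1}+\dots+z^{1-d}).$$
The function $A_i$ increases strictly from $0$ to $\infty$, and $B_i$ is nonincreasing. Since mutation flips one bit in expectation,
$$A_i(1)\le1,\qquad B_i(1)\le1,\qquad B_i(z)\ge\frac{n-i}{2en},\tag{6}$$
where the last bound comes from the term $d=1$.

For $i<n$, let $\zeta_i$ be the unique positive solution of $A_i(z)=B_i(z)$, and let $\zeta_n=0$. Define
$$z_i=\min\{n,\max\{1,\zeta_i\}\},\qquad\Pi=\prod_{i=1}^nz_i.$$
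For a birth-and-death chain, $\zeta_i$ would be the ratio of the two transition probabilities at $i$, as in the classical formula for its hitting time.

**Lemma 7.** (a) $z_1\ge z_2\ge\dots\ge z_n$. (b) $z_i\le e\rho n/i$. (c) $\zeta_i\ge1$ for $i\le n/2$. (d) $zB_i(z)$ is nondecreasing for $z\ge1$.

*Proof.* (a) By Lemma 3(c), $A_i(z)$ is nondecreasing in $i$ and $B_i(z)$ is nonincreasing in $i$.

(b) This is trivial for $i\le\rho$. Otherwise $\rho<n$ and $d=d^*<i$. At $z=e\rho n/i\ge1$,
$$A_i(z)\ge\frac1e\Big(\frac i{dn}\Big)^d\Big(\frac d\rho\Big)^dz^d=e^{d-1}\ge1\ge B_i(z).$$

(c) For $i\le n/2$, Lemma 3(c) gives $m(i,i-d)\le m(n-i,n-i-d)=m(i,i+d)$. Since $Q(d)\le Q(-d)$, we get $A_i(1)\le B_i(1)$.

(d) For $z\ge1$, the derivative of $z(1+z^{-1}+\dots+z^{1-d})$ is at least $1-(d-1)(d-2)/2$. This is $1$ for $d=1$, and nonnegative for $d\le3$. By Eq. (1) and Lemma 3(d), the derivative of $zB_i(z)$ is at least
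$$\frac{m(i,i+1)}2\Big(1-\sum_{d\ge4}\frac1{(d-2)!}\Big)=\frac{3-e}2\,m(i,i+1)\ge0.\qquad∎$$

**Theorem 3.** For the (1+1)-EA solving Trap under any additive noise, and for any $k$ with $q_k>0$,
$$\Big|\ln\frac{R(k)}k-\sum_{i=1}^n\ln z_i\Big|=O\big((\rho_k+\ln n)\ln n\big),$$
where the implied constant is absolute.

*Proof.* By Eq. (4), it suffices to compare $h(n)$ with $\Pi$. We apply Lemma 1 with a different distance function in each direction.

*Upper bound.* If $\rho=n$, then $h(n)\le2n^\rho\,\Pi$. So let $\rho<n$, which implies $q\ge Q(d^*)=(d^*/\rho)^{d^*}\ge e^{-\rho}$. Put $y_l=(1+1/n)z_l$ and
$$U(i)=\prod_{l=i+1}^ny_l\quad(i\ge1),\qquad U(0)=20\prod_{l=1}^ny_l\le20e\,\Pi.$$
Then $U\ge1$. We bound the expected increase of $U$ at a state $i\ge1$ from below.

Suppose $z_i<n$, so that $A_i(z_i)\ge B_i(z_i)$. By Lemma 7(a), $U(j)\ge U(i)\,y_i^{\,i-j}$ for all $j$. Since $p(i,0)\ge m(i,0)Q(i)$, the expected increase is at least
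$$U(i)\sum_jp(i,j)\,(y_i^{\,i-j}-1)\ge U(i)\,(1-1/y_i)\,\big(A_i(y_i)-B_i(y_i)\big).$$
Here $1-1/y_i\ge1/(n+1)$, and
$$A_i(y_i)-B_i(y_i)\ge(1+1/n)A_i(z_i)-B_i(z_i)\ge\frac{A_i(z_i)}n\ge\frac q{en^2}.$$

Suppose $z_i=n$. Then $U(0)\ge20n^iU(i)$ by Lemma 7(a), and $p(i,0)\ge n^{-i}/(2e)$. The expected increase is at least $(10/e-1)U(i)\ge1$.

Lemma 1 with $V=-U$ now gives $h(n)\le20e^2n^2(n+1)\,e^\rho\,\Pi$.

*Lower bound.* Let $D=\lceil30\rho+3\ln n\rceil$. We show that $h(n)\ge\Pi\,n^{-2D}/(2e)$. This is trivial if $2D\ge n$, so assume $2D<n$. Set $z_l=1$ for $l>n$, and now define
$$y_l=(1-1/n)\,z_{l+D},\qquad\Delta_j=\prod_{l=j}^ny_l,\qquad V(i)=\sum_{j=D+1}^i\Delta_j,$$
with $\Delta_{n+1}=1$. The function $V$ vanishes on $S=\{0,\dots,D\}$.

Fix $i>D$ and put $y=(1-1/n)z_i$. By Lemma 7(a), $y_l\le y$ for all $l\ge i-D$. There are three kinds of moves.

(1) A move to $i+d$ increases $V$ by $\Delta_{i+1}+\dots+\Delta_{i+d}\ge\Delta_{i+1}(1+y^{-1}+\dots+y^{1-d})$.

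(2) A move to $i-d$ with $d\le D$ has probability $m(i,i-d)Q(d)$. It decreases $V$ by at most $\Delta_i+\dots+\Delta_{i-d+1}\le\Delta_{i+1}(y+\dots+y^d)$.

(3) A move to $i-d$ with $d>D$, possibly to the optimum, has probability at most $\binom idn^{-d}$. By Lemma 7(a,b), $y_l\le e\rho n/l$, and this bound is at least $1$. So the move contributes at most
$$\binom idn^{-d}\cdot d\,\Delta_{i+1}\prod_{l=i-d+1}^i\frac{e\rho n}l=\Delta_{i+1}\frac{d\,(e\rho)^d}{d!}\le\Delta_{i+1}\,d\,4^{-d}\le\Delta_{i+1}2^{-d}$$
to the drift, where we used $d\ge30\rho\ge4e^2\rho$.

Since $2^{-D}\le1/(2en^2)$, the drift of $V$ at $i$ is at most
$$\Delta_{i+1}\Big(A_i(y)-B_i(y)+\frac1{2en^2}\Big).\tag{7}$$

If $\zeta_i\ge1$, then $i<n$ and $z_i\le\zeta_i$. Therefore
$$A_i(y)\le(1-1/n)A_i(z_i)\le(1-1/n)B_i(z_i)\le(1-1/n)B_i(y),$$
and Eq. (6) shows that Eq. (7) is nonpositive. If $\zeta_i<1$, then $y<1$, $\Delta_{i+1}\le1$ and $A_i(y)\le1$, so Eq. (7) is at most $2$.

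The chain enters $S$ no later than it hits $0$. By Lemma 1,
$$h(n)\ge\frac{V(n)}2\ge\frac{\Delta_{D+1}}2\ge\frac1{2e}\prod_{l>2D}z_l\ge\frac{\Pi\,n^{-2D}}{2e}.\qquad∎$$

For fixed noise, the sum in Theorem 3 becomes an integral. For $0<x<1$, let $N_x$ be a Poisson variable of mean $x$ minus an independent Poisson variable of mean $1-x$. Define $\bar A_x$ and $\bar B_x$ like $A_i$ and $B_i$, with $m(i,i\mp d)$ replaced by $P(N_x=\pm d)$. Let $\zeta(x)$ be the positive solution of $\bar A_x(z)=\bar B_x(z)$, and put
$$b(Q)=\exp\int_0^1\ln\max\{1,\zeta(x)\}\,dx.$$
This integral has the form of a quasi-potential in large deviation theory (Freidlin and Wentzell, 1998), although we use no result from that theory.

**Corollary 1.** For the (1+1)-EA solving Trap under fixed additive noise, with a fixed $k$ such that $q_k>0$, we have $R(k)=(b(Q_k)+o(1))^n$.

*Proof.* Since $\rho\le1/q$, the error in Theorem 3 is $O(\ln^2n)$. Fix $x$ and let $i=\lceil xn\rceil$. By the Poisson limit theorem, $m(i,i\mp d)\to P(N_x=\pm d)$, and these terms are bounded by $1/d!$. Hence $A_i-B_i$ converges pointwise to the strictly increasing function $\bar A_x-\bar B_x$, and so $\zeta_i\to\zeta(x)$. By Lemma 7(b), $0\le\ln z_i\le\ln(e/(qx))$. Dominated convergence gives
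$$\frac1n\ln\Pi=\int_0^1\ln z_{\lceil xn\rceil}\,dx\to\ln b(Q).\qquad∎$$

### 4.2 Additive Gaussian Noise

For log-concave noise, $Q$ is a log-concave function with $Q(0)=1/2$. Therefore
$$Q(d)\le(2q)^d\quad(d\ge1),\qquad\text{and so}\qquad\rho=\min\{n,1/q\}.\tag{8}$$
For $\delta\sim\mathcal N(\theta,\sigma^2)$, we have $Q_k(t)=\bar\Phi\big(t\sqrt{k/2}/\sigma\big)$, where $\bar\Phi$ is the standard normal tail. The function $\bar\Phi(s)e^{s^2/2}$ is decreasing on $[0,\infty)$ and asymptotic to $1/(s\sqrt{2\pi})$. Thus, for all $\sigma>0$ and $k\ge1$, Theorem 2 applies with
$$\rho_k=\Theta\Big(\min\Big\{n,\ \big(1+\sqrt k/\sigma\big)\,e^{k/(4\sigma^2)}\Big\}\Big).\tag{9}$$
Theorem 3 lets us bound the cost of a single sample.

**Theorem 4.** Fix $\sigma>0$ and $0<\varepsilon<4$. For the (1+1)-EA solving Trap under additive Gaussian noise $\mathcal N(\theta,\sigma^2)$, let $1\le k\le(4-\varepsilon)\sigma^2\ln n$ and $n\to\infty$.

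(a) Uniformly in $k$,
$$\frac{R(k+1)}{R(k)}\ge\exp\Big((1-o(1))\frac n{16\sigma^2}\Big).$$

(b) If also $k\to\infty$, then
$$R(k)=\Big(\frac{\kappa+o(1)}{q_k}\Big)^n,\qquad\frac{R(k+1)}{R(k)}=\exp\Big((1+o(1))\frac n{4\sigma^2}\Big),$$
where $\kappa=\exp\int_0^1\ln\frac{P(N_x<0)}{P(N_x=1)}\,dx$ is an absolute constant.

*Proof.* In this range, $1/q_k$ and $1/q_{k+1}$ are $O(n^{1-\varepsilon/4}\sqrt{\ln n})$. The error in Theorem 3 is thus $o(n)$ for both sample sizes.

(a) We mark the quantities for $k+1$ samples with a tilde, and put $\gamma=e^{1/(8\sigma^2)}$. The monotonicity of $\bar\Phi(s)e^{s^2/2}$ gives, for integers $d\ge1$,
$$\tilde Q(d)\le e^{-d^2/(4\sigma^2)}Q(d)\le\gamma^{-2d}Q(d).$$
Also $\tilde Q(-d)\ge Q(-d)$. Hence $\tilde A_i\le A_i$ and $\tilde B_i\ge B_i$, so $\tilde z_i\ge z_i$ for all $i$.

For $i\le n/2$, Lemma 7(c,d) gives
$$\tilde A_i(\gamma\zeta_i)\le\frac{A_i(\zeta_i)}\gamma=\frac{B_i(\zeta_i)}\gamma\le B_i(\gamma\zeta_i)\le\tilde B_i(\gamma\zeta_i).$$
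Thus $\tilde\zeta_i\ge\gamma\zeta_i\ge\gamma z_i$. If moreover $i>e\tilde\rho$, then $\tilde z_i<n$ by Lemma 7(b), and so $\tilde z_i=\tilde\zeta_i\ge\gamma z_i$. There are $n/2-o(n)$ such indices. Theorem 3 now proves (a).

(b) Write $q=q_k$, so that $q\to0$ and $nq\to\infty$. Fix $x\in(0,1)$ and $u>0$, and let $i=\lceil xn\rceil$. For each $d\ge2$, the normal tail estimate gives $Q(d)/q^d\to0$. For each $d\ge1$, we have $Q(-d)\to1$. Using Eq. (8) and $m(i,i\pm d)\le1/d!$ to dominate the sums, we obtain
$$A_i(u/q)\to P(N_x=1)\,u,\qquad B_i(u/q)\to P(N_x<0).$$
Therefore $q\zeta_i$, and hence also $qz_i$, tends to $P(N_x<0)/P(N_x=1)$.

To integrate this limit, we show that for $i=\lceil xn\rceil<n$ and $nq\ge1$,
$$\frac{1-x}{8e^2}\le qz_i\le\frac ex.\tag{10}$$
The upper bound is Lemma 7(b). The lower bound is clear if $qz_i\ge1/2$. Otherwise $z_i<n$, and Eqs. (6) and (8) give
$$\frac{1-x}{4e}\le\frac{n-i}{2en}\le B_i(z_i)\le A_i(z_i)\le\sum_{d\ge1}\frac{d\,(2qz_i)^d}{d!}\le2e\,qz_i.$$
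This proves Eq. (10). The remaining index contributes $\ln(qz_n)=\ln q=o(n)$.

By dominated convergence, $\frac1n\sum_i\ln(qz_i)\to\ln\kappa$, and Theorem 3 gives the formula for $R(k)$. The same formula holds for $k+1$. The ratio follows from $q_k/q_{k+1}\to e^{1/(4\sigma^2)}$. ∎

The range of $k$ in Theorem 4(a) cannot be extended to $(4+\varepsilon)\sigma^2\ln n$. For $k\ge4\sigma^2\ln n$ we have $q_k\le1/n$, and so $(n/600)^n\le R(k)/k\le6n^n$. The next $\Theta(\ln n)$ samples together thus cost only a factor of $e^{O(n)}$.

The same sample size is critical for OneMax. There, the largest Gaussian variance that allows a polynomial running time is $(1+o(1))/(4\ln n)$ (Gießen and Kötzing, 2016). For fixed $\sigma$, almost every sample needed to make OneMax polynomial therefore costs an exponential factor on Trap.

## 5 The Effectiveness of Sampling without Log-concavity

One might expect sampling to be useless whenever noise is helpful. In this section, we show that this is false even on Trap. Averaging reduces the variance, but it can increase the probability of a wrong comparison. The first example is a fair coin.

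**Theorem 5.** For every integer $K\ge2$, there are constants $M,c>0$ with the following property. For the (1+1)-EA solving Trap under additive noise that is uniform on $\{-M,M\}$, and for all sufficiently large $n$,
$$R(k+1)\le e^{-cn}R(k)\qquad\text{for }1\le k<K.$$

*Proof.* By Corollary 1, it suffices to find $M$ with $q_1,\dots,q_K>0$ and $b(Q_1)>\dots>b(Q_K)$. We have $Z_k=(2M/k)(J'-J)$ with independent $J,J'\sim\mathrm{Bin}(k,1/2)$. For $d\ge1$ and $M>kd/2$, this gives $Q_k(d)=\alpha_k$ and $Q_k(-d)=1-\alpha_k$, where
$$\alpha_k=P(J'>J)=\frac12\Big(1-\binom{2k}k4^{-k}\Big).$$
The sequence $\alpha_k$ is strictly increasing and lies in $[1/4,1/2)$.

Let $Q_k^*$ equal $\alpha_k$ on all positive integers and $1-\alpha_k$ on all negative integers. The definitions of $\zeta(x)$ and $b$ apply to $Q_k^*$ as well. As $k$ grows, $\bar A_x$ strictly increases and $\bar B_x$ strictly decreases, so $\zeta(x)$ strictly decreases. For $x<1/2$ we have $\zeta(x)>1$, because $\alpha_k<1/2$ and $P(N_x=d)=(x/(1-x))^dP(N_x=-d)$. Hence $b(Q_k^*)$ is strictly decreasing in $k$.

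Now let $M\to\infty$. Then $Q_k\to Q_k^*$ on the nonzero integers, and the roots $\zeta(x)$ converge as in the proof of Corollary 1. For $M>K/2$ they are at most $4e/x$, since $\bar A_x(z)\ge xz/(4e)$ and $\bar B_x(z)\le1$ for $z\ge1$. By dominated convergence, $b(Q_k)\to b(Q_k^*)$. Any sufficiently large $M$ therefore works. ∎

The noise in Theorem 5 is helpful, since $R(1)=2^{O(n)}$ is far below the noise-free $\Theta(n^n)$. If the two-point set $\{-M,M\}$ is replaced by the interval $[-M,M]$, Theorem 1 applies and every sample is harmful again.

We finally determine how much sampling can ever gain on Trap.

**Theorem 6.** There are absolute constants $c_1,c_2>0$ such that the following hold for the (1+1)-EA solving Trap, for all $n\ge2$ and $k\ge2$.

(a) Under every additive noise, $R(1)/R(k)\le(c_2\ln k)^n$.

(b) If $k\le e^n$, and $\delta$ equals $k$ with probability $1/k$ and $0$ otherwise, then $R(1)/R(k)\ge(c_1\ln k)^n$.

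*Proof.* (a) Let $L=\lceil\log_2k\rceil$. By Theorem 2 and $\rho_k\ge1$, it suffices to prove
$$\rho_1\le44\max\{\rho_k,L\}.\tag{11}$$
Write $\rho=\rho_1$, and assume $L\le\rho/44$. We show that $Q_k(d)\le(44d/\rho)^d$ for every integer $d\ge1$, which implies $\rho_k\ge\rho/44$. This is trivial for $d>\rho/44$, so let $d\le\rho/44$.

Put $t_j=(j/\rho)^j$, so that $Q_1(j)\le t_j$. For $1\le j<d+L$, we have $j+1\le\rho/22$, and thus
$$t_{j+1}/t_j\le e(j+1)/\rho\le1/8.$$
Let $Y=\max_{l\le k}|X_l|$. By the union bound, $P(Y\ge j)\le2kt_j$. The event $Z_k\ge d$ requires $Y\ge d$.

Condition on $|X_1|,\dots,|X_k|$. The signs are independent and uniform, so $Z_k$ is symmetric with variance at most $Y^2/k$. By Chebyshev's inequality, the conditional probability of $Z_k\ge d$ is at most $Y^2/(2kd^2)$. Splitting according to $j=\lfloor Y\rfloor$, we get
$$Q_k(d)\le\sum_{j=d}^{d+L-1}2kt_j\,\frac{(j+1)^2}{2kd^2}+2kt_{d+L}\le t_d\Big(\sum_{s\ge0}\frac{(s+2)^2}{8^s}+\frac{2k}{8^L}\Big)\le6t_d.$$
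This is at most $(44d/\rho)^d$, and Eq. (11) follows.

(b) Without sampling, $Q_1(d)\le1/k$ for all $d\ge1$. Since $d\,k^{1/d}\ge\ln k$ and $n\ge\ln k$, we have $\rho_1\ge\ln k$.

With $k$ samples, $Z_k=J'-J$ for independent $J,J'\sim\mathrm{Bin}(k,1/k)$. Thus
$$q_k\ge P(J=0)\,P(J'\ge1)\ge\tfrac14(1-1/e)>\tfrac17,$$
and $\rho_k\le7$. Theorem 2 gives $R(1)\ge(\ln k/600)^n$ and $R(k)\le6kn(7e^2)^n\le(42e^3)^n$. ∎

For example, with $k=n$, the noise in part (b) lets sampling reduce the running time from $(\Omega(\log n))^n$ to $2^{O(n)}$.

## 6 Conclusion

We have studied sampling for the (1+1)-EA with reevaluation on deceptive problems under additive noise. Firstly, for log-concave noise, every additional sample increases the expected running time, which proves the conjecture of Qian et al. (2018a). Secondly, on Trap under Gaussian noise of fixed variance, each sample costs an exponential factor until $k$ approaches $4\sigma^2\ln n$. Finally, for other noise distributions, sampling can speed up the optimization of Trap, and the largest possible gain is $(\Theta(\log k))^n$ for $2\le k\le e^n$. Knowing that noise is helpful on a problem is thus not enough to decide whether to sample. The shape of the noise distribution can reverse the answer.
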